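# JOINT CONVEXITY OF THE BREGMAN DISTANCE AND OF ITS POWERS

Claude

*Autonomous unpublished manuscript*

Bauschke and Borwein proved that a $C^3$ function with positive definite Hessian, on an open convex subset of $\mathbb R^N$, has a jointly convex Bregman distance exactly when its inverse Hessian is concave. We extend their theorem to every convex function that is continuous on segments, on any convex subset of any real vector space. The inverse Hessian is then defined through second differences.

The theorem is the case $p=1$ of a scale. For $\frac12<p\le1$, the $p$th power of the Bregman distance is jointly convex if and only if the quadratic form of the inverse Hessian, raised to the power $p/(2p-1)$, is concave in the base point. On the real line this holds for all $p>\frac12$, and its limiting form characterizes joint quasiconvexity. For $p>1$ and $N\ge2$ the condition is necessary but not sufficient, and no local test exists. We give an exact two-point test for this range on open subsets of $\mathbb R^N$.

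For a continuous convex function on an open convex subset of a normed space, separate convexity or joint quasiconvexity of the Bregman distance forces a locally Lipschitz second derivative. On open convex subsets of $\mathbb R^N$, separate convexity implies joint convexity up to the optimal factor $N+1$.

Keywords: automatic smoothness, Bregman distance, joint convexity, quasiconvexity, separate convexity.

## 1. INTRODUCTION

Our standing hypothesis is the following:

$$\boxed{\begin{array}{c}C\text{ is a nonempty convex subset of a real vector space }X,\\ f:C\to\mathbb R\text{ is convex, and continuous on each closed segment in }C.\end{array}}$$

Continuity on segments is automatic if, in some vector topology, $C$ is open or $f$ is lower semicontinuous. Put $f=+\infty$ outside $C$. As in Butnariu and Iusem [3], the *Bregman distance* is defined with the one-sided directional derivative:

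$$\boxed{D_f:C\times C\to[0,+\infty]:(x,y)\mapsto f(x)-f(y)-f'(y;x-y).}$$

Call a function $G\ge0$ *$p$-convex* if $G^p$ is convex, and *$\infty$-convex* if it is quasiconvex, that is, has convex sublevel sets. We consider two properties:

- $D_f$ is *$p$-convex* on $C\times C$; for $p=1$ this is *joint convexity*;
- $D_f$ is *separately convex*: each function $D_f(x,\cdot)$ is convex.

Bauschke and Borwein [1, Theorems 3.3 and 5.3] showed that if $f\in C^2$ and $f''>0$ on an open interval, then $D_f$ is jointly convex precisely when $1/f''$ is concave. For $C^3$ functions with positive definite Hessian on open convex subsets of $\mathbb R^N$, the condition is Loewner concavity of the inverse Hessian [1, Corollary 6.2]. The scalar condition also occurs in work of Burbea and Rao [2], of Latała and Oleszkiewicz [11], and of Chafaï [4]. Versions for trace functions were developed by Chen and Tropp [5], by Hansen and Zhang [8], and by Pitrik and Virosztek [13]. All of these start from a second derivative, and all concern $p=1$.

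Other exponents matter as well. If $D_f$ is $p$-convex with $p<\infty$, then $1/p$ is a triangle scaling exponent in the sense of Hanzely, Richtárik, and Xiao [9], whose method is accelerated when that exponent exceeds 1. At the other end, $p=\infty$ says that every constraint $D_f(x,y)\le c$ is convex. We know of no earlier characterization for $p\ne1$.

*Our aim is to characterize $p$-convexity of $D_f$ without presupposing smoothness or strict convexity.*

For $y\in C$, $h\in X$, and a linear functional $k$ on $X$, set

$$Q(y,h):=\limsup_{t\downarrow0}\frac{f(y+th)+f(y-th)-2f(y)}{t^2},\qquad V_k(y):=\sup_{h\in X}\big(2k(h)-Q(y,h)\big).$$

Both take values in $[0,+\infty]$. In the setting of [1], $V_k(y)=\langle k,f''(y)^{-1}k\rangle$. We fix

$$\boxed{\tfrac12<p\le\infty,\qquad\gamma:=\frac p{2p-1}\quad(\gamma:=\tfrac12\text{ if }p=\infty),}$$

and consider the condition

$$V_k^{\gamma}\text{ is concave on }C,\text{ for every linear functional }k.\tag{V$_p$}$$

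Our main result is this.

*If $D_f$ is $p$-convex, then $(\mathrm V_p)$ holds. The converse is true if $p\le1$, and also if $X=\mathbb R$. It is false in $\mathbb R^N$ for every $p>1$ and every $N\ge2$.*

Section 2 lists the tools. Section 3 proves automatic smoothness and the necessity of $(\mathrm V_p)$. The converse is treated on the line in Section 4 and in general in Section 5, which also contains the two-point test. Section 6 measures the gap between separate and joint convexity.

## 2. PRELIMINARIES

**Fact 2.1.** A $p$-convex function is $q$-convex for $p\le q\le\infty$. Positive multiples, affine substitutions, and pointwise limits preserve $p$-convexity.

**Fact 2.2.** (Schwarz; [15, Chapter I, §10]) Let $\varphi$ be continuous on an open interval, and put $q(s):=\limsup_{t\downarrow0}\big(\varphi(s+t)+\varphi(s-t)-2\varphi(s)\big)/t^2$. If $q\ge0$ everywhere, then $\varphi$ is convex.

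Consequently, if $q$ is finite and continuous, then $\varphi\in C^2$ and $\varphi''=q$. To see this, apply the Fact to $\pm(\varphi-G)$, where $G''=q$.

**Fact 2.3.** (Minkowski; [10, Chapter VI]) Let $\mu$ be a nonzero finite measure on $[0,1]$. The functional $u\mapsto(\int u^r\,d\mu)^{1/r}$ is increasing. It is convex on nonnegative measurable functions if $r\ge1$, and concave on positive continuous functions if $r<0$.

For $p=1$ and invertible Hessians, the next lemma is known; see [8, Theorem 2.1] and [14, Claim 3].

**Lemma 2.4.** $Q$ is $p$-convex on $C\times X$ $\Leftrightarrow$ $(\mathrm V_p)$ holds.

*Proof.* The function $Q(y,\cdot)$ is even and 2-homogeneous, and it vanishes at 0. It is convex, being an upper limit of convex functions. Hence $n:=Q(y,\cdot)^{1/2}$ is a seminorm on the subspace $X_y$ where it is finite. Optimizing along rays gives $V_k(y)^{1/2}=\sup\{k(h):n(h)\le1\}$.

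Let $\Phi:=Q^p/(2p)$. If $p=\infty$, let $\Phi$ be 0 on $\{Q\le1\}$ and $+\infty$ elsewhere. In either case, $Q$ is $p$-convex exactly when $\Phi$ is convex; for $p=\infty$ this uses homogeneity. Put $\Psi_k:=V_k^\gamma/(2\gamma)$. Since $2p$ and $2\gamma$ are conjugate exponents,

$$\Psi_k(y)=\sup_h\big(k(h)-\Phi(y,h)\big),\qquad\Phi(y,h)=\sup_k\big(k(h)-\Psi_k(y)\big).$$

The first formula follows by optimizing along rays, and it implies "$\ge$" in the second. For "$\le$", use the multiples of a single functional $k$. If $h\in X_y$, the Hahn–Banach theorem supplies $k$ with $k\le n$ and $k(h)=n(h)$. Otherwise, take $k=0$ on $X_y$ and $k(h)=1$.

If $\Phi$ is convex, then $\Psi_k$ is a partial supremum of a jointly concave function, hence concave. If every $\Psi_k$ is concave, then $\Phi$ is a supremum of convex functions. $\square$

## 3. AUTOMATIC SMOOTHNESS

**Lemma 3.1.** If $Q$ is quasiconvex, then $f$ is $C^2$ on every open segment in $C$, and

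$$D_f(x,y)=\int_0^1(1-s)\,Q\big(y+s(x-y),x-y\big)\,ds\qquad(x,y\in C).\tag{1}$$

*Proof.* Let $h:=x-y\neq0$, $\varphi(s):=f(y+sh)$, and $q(s):=Q(y+sh,h)$. The set

$$\{(s,r)\in(0,1)\times[0,\infty):Q(y+sh,rh)\le1\}$$

is convex, so $q^{-1/2}:(0,1)\to[0,+\infty]$ is concave. It is positive somewhere, because $\varphi$ is twice differentiable almost everywhere. Therefore it is either identically $+\infty$, or else positive, finite, and continuous. In both cases $q$ is finite and continuous, and $\varphi''=q$ by Fact 2.2.

Apply Taylor's formula on $[a,b]\subset(0,1)$, and let $b\uparrow1$ and $a\downarrow0$. Continuity of $\varphi$ and monotone convergence give (1). $\square$

For $z\in C$ and $0<t<1$, let $A_{z,t}x:=z+t(x-z)$. Consider the property

$$f-f\circ A_{z,t}\text{ is convex on }C,\text{ for all }z\in C\text{ and }0<t<1.\tag{T}$$

This is a derivative-free form of the triangle scaling inequality of [9], with exponent zero. It passes to restrictions of $f$ to convex subsets. It is also stable under averaging, which will allow us to mollify.

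**Lemma 3.2.** Each of the following implies (T):

(i) $D_f$ is quasiconvex.

(ii) $(\mathrm V_p)$ holds.

(iii) $D_f$ is separately convex.

In case (iii), even $f-t^{-1}f\circ A_{z,t}$ is convex.

*Proof.* Write $A:=A_{z,t}$ and $g:=f-f\circ A$.

"(i)": Since $(Ax,Ay)=t(x,y)+(1-t)(z,z)$ and $D_f(z,z)=0$,

$$D_f(Ax,Ay)\le D_f(x,y).\tag{2}$$

For $x,y$ in an open segment in $C$, this says $g(x)-g(y)\ge g'(y;x-y)$. Adding the same inequality with $x$ and $y$ exchanged shows that the derivative of $g$ along the segment is nondecreasing where it exists. Since $g$ is locally Lipschitz on the open segment, it is convex there. Continuity takes care of the endpoints.

"(ii)": By Lemma 2.4, $Q$ is quasiconvex. As $Q(z,0)=0$, we get $Q(Ay,th)\le Q(y,h)$. Thus (1) implies (2), and we finish as before.

"(iii)": The function $\varphi(s):=f(z+s(y-z))$ is absolutely continuous on $[0,1]$. For almost every $s$, the derivative of $(\varphi(s)-\varphi(0))/s$ equals $D_f(z,A_{z,s}y)/s^2$. Hence

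$$f(y)-f(z)-\frac{f(Ay)-f(z)}t=\int_t^1D_f(z,A_{z,s}y)\,\frac{ds}{s^2},$$

which is convex in $y$. Adding the convex function $(t^{-1}-1)f\circ A$ gives (T). $\square$

We write $\preceq$ for the order of quadratic forms and $B(y,r)$ for an open ball. Estimate (3) below resembles the Hessian comparison for self-concordant functions [12], but no derivatives are assumed here.

**Theorem 3.3.** Suppose $X$ is normed, $C$ is open, $f$ is continuous, and (T) holds. Then $f$ is twice Fréchet differentiable and $f''$ is locally Lipschitz. If $B(y,r)\subseteq C$ and $\rho:=\|x-y\|/r<1$, then

$$(1+\rho)^{-2}f''(y)\preceq f''(x)\preceq(1-\rho)^{-2}f''(y).\tag{3}$$

In particular, the kernel of $f''(y)$ does not depend on $y$.

*Proof.* *Step 1: $\dim X<\infty$ and $f\in C^2$.* Property (T) says that $t^2f''(A_{z,t}w)\preceq f''(w)$ for $w\in C$. If $t<1-\rho$, then $x=A_{z,t}y$ for some $z\in B(y,r)$. If $t<1/(1+\rho)$, then $y=A_{z,t}x$ for some $z\in B(y,r)$. This proves (3).

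Suppose $|f|\le K$ on $B(y,r)$, and let $\|h\|=r/2$. By (3),

$$4K\ge f(y+h)+f(y-h)-2f(y)=\int_{-1}^1(1-|s|)f''(y+sh)[h,h]\,ds\ge\tfrac49f''(y)[h,h].$$

Therefore

$$\|f''(y)\|\le36K/r^2.\tag{4}$$

By polarization, (3) and (4) give local Lipschitz bounds for $f''$. These depend only on the size of a ball in $C$ and on a bound for $|f|$ on that ball.

*Step 2: $\dim X<\infty$.* Convolve $f$ with a smooth probability density supported in $B(0,\varepsilon)$. The result $f_\varepsilon$ is smooth and convex on the convex set $\{y:\operatorname{dist}(y,X\setminus C)>\varepsilon\}$. It satisfies (T) there, because

$$A_{z,t}y-w=A_{z-w,t}(y-w).$$

By Step 1, the Hessians $f_\varepsilon''$ are locally bounded and locally Lipschitz, uniformly for small $\varepsilon$. Since $f_\varepsilon\to f$ locally uniformly, the Arzelà–Ascoli theorem gives $f\in C^2$. Step 1 now applies to $f$ itself.

*Step 3: general $X$.* Apply Step 2 on finite-dimensional affine subspaces. It follows that $f'(y;\cdot)$ is linear, and that $Q(y,\cdot)$ is the quadratic form of a symmetric bilinear form $H(y)$. These forms satisfy (3) and (4). As $f$ is locally bounded, $f'(y;\cdot)$ is continuous and $H$ is locally Lipschitz in norm. Finally,

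$$f'(x;h)-f'(y;h)=\int_0^1H\big(y+s(x-y)\big)[x-y,h]\,ds,$$

since this identity involves only a finite-dimensional subspace. Hence $f'$ is Fréchet differentiable with derivative $H$. The kernel is locally constant by (3), and so it is constant. $\square$

Total convexity and separate convexity are both used as hypotheses for algorithms in Banach spaces [3]. Recall that $f$ is *totally convex* at $y$ if $\inf\{D_f(x,y):x\in C,\ \|x-y\|=s\}>0$ for every $s>0$. The two hypotheses cannot be combined in, say, $\ell^q$ with $q\ne2$.

**Corollary 3.4.** Suppose $X$ is a Banach space, $C$ is open, and $f$ is continuous on $C$ and totally convex at some point. If $D_f$ is separately convex or quasiconvex, then $X$ is isomorphic to a Hilbert space.

*Proof.* Let $y$ be that point, and let $B(y,r)\subseteq C$. For $\|h\|=r/2$, Taylor's formula and (3) give $D_f(y+h,y)\le2f''(y)[h,h]$. So the bounded form $f''(y)$ is coercive, and it defines an equivalent Hilbert norm. $\square$

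We return to the standing hypothesis.

**Theorem 3.5.** If $D_f$ is $p$-convex, then $(\mathrm V_p)$ holds.

*Proof.* The set $E:=\{(y,h):y\pm\varepsilon h\in C\text{ for some }\varepsilon>0\}$ is convex, and $Q=+\infty$ outside $E$. By Lemma 3.2 and Theorem 3.3, the restriction of $f$ to any open segment in $C$ is $C^2$. Thus

$$Q(y,h)=\lim_{t\downarrow0}\,2t^{-2}D_f(y+th,y)\qquad\text{on }E.\tag{5}$$

For any two points of $E$, the $p$-convexity inequality passes to this limit. Hence $Q$ is $p$-convex, and Lemma 2.4 applies. $\square$

## 4. POWERS OF THE BREGMAN DISTANCE ON $\mathbb R$

### THE CHARACTERIZATION

**Theorem 4.1.** Let $X=\mathbb R$, let $C$ have nonempty interior $I$, and let $\frac12<p\le\infty$. The following are equivalent:

(i) $D_f$ is $p$-convex.

(ii) $(\mathrm V_p)$ holds.

(iii) Either $f$ is affine, or $f\in C^2(I)$, $f''>0$, and $(f'')^{-\gamma}$ is concave on $I$.

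In particular, for nonaffine $f$: $D_f$ is quasiconvex $\Leftrightarrow$ $f\in C^2(I)$, $f''>0$, and $1/\sqrt{f''}$ is concave.

*Proof.* "(i)⇒(ii)": Theorem 3.5.

"(ii)⇒(iii)": Lemmas 2.4 and 3.1 give $f\in C^2(I)$, so $V_1=1/f''$ on $I$. The concave function $V_1^\gamma$ is either finite on $I$ or identically $+\infty$ there. In the latter case $f$ is affine.

"(iii)⇒(i)": Assume that $f$ is not affine, and let $g:=(f'')^{-\gamma}$. By Fact 2.3 with $r=-1/\gamma$, the positive function

$$P(x,y):=\Big(\int_0^1(1-s)\,g\big(y+s(x-y)\big)^{-1/\gamma}\,ds\Big)^{-\gamma}$$

is concave on $I\times I$. Taylor's formula reads $D_f=(x-y)^2P^{-1/\gamma}$.

If $p<\infty$, then $D_f^p=|x-y|^{2p}/P^{2p-1}$. This is convex, because the perspective $(a,b)\mapsto b\,|a/b|^{2p}$ is convex, and nonincreasing in $b>0$. If $p=\infty$, then $\{D_f\le c\}=\{|x-y|\le\sqrt c\,P\}$ is convex for each $c\geq0$.

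To include endpoints, fix $z\in I$ and note that $D_f(A_{z,t}x,A_{z,t}y)\to D_f(x,y)$ as $t\uparrow1$, for all $x,y\in C$. $\square$

**Remark 4.2.** Taking $(f'')^{-\gamma}$ to be a positive concave function with a corner shows that the conclusion of Theorem 3.3 cannot be raised to $C^3$. For $p=1$, compare [1, Example 5.4].

### THE EXTREME CASES

**Example 4.3.** (powers) Let $f''(x)=x^{\beta-2}$ on $(0,+\infty)$. The function $x^{(2-\beta)\gamma}$ is concave exactly when $0\le(2-\beta)\gamma\le1$. Therefore

$$D_f\text{ is }p\text{-convex}\quad\Leftrightarrow\quad1/p\le\beta\le2.$$

At the two ends of this range, $(f'')^{-\gamma}$ is affine. For $p=1$ the ends are the Boltzmann–Shannon entropy and the energy, the limiting cases found in [1]. For $p=\infty$ the lower end is the Burg entropy $-\ln x$. Its Bregman distance is quasiconvex, but is not $p$-convex for any finite $p$.

**Example 4.4.** (sums) Sums of quasiconvex functions need not be quasiconvex. However, $(a,b)\mapsto(a^{-2}+b^{-2})^{-1/2}$ is concave and increasing for $a,b>0$. By Theorem 4.1, quasiconvex Bregman distances on a given interval are therefore closed under addition. For instance, $-\ln x-\ln(1-x)$ has a quasiconvex Bregman distance on $(0,1)$.

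## 5. POWERS OF THE BREGMAN DISTANCE IN GENERAL

### EXPONENTS UP TO ONE

Only the standing hypothesis is needed in the next theorem. For $p=1$ and smooth $f$, the route through Taylor's formula is the one used in [8] and [13].

**Theorem 5.1.** Let $\frac12<p\le1$. Then $D_f$ is $p$-convex if and only if $(\mathrm V_p)$ holds. In particular, $D_f$ is jointly convex if and only if every $V_k$ is concave.

*Proof.* "⇒": Theorem 3.5.

"⇐": By Lemma 2.4, $Q^p$ is convex, so (1) holds. Thus $D_f^p(x,y)$ is the $L^{1/p}\big((1-s)\,ds\big)$ norm of

$$s\mapsto Q^p\big(y+s(x-y),x-y\big).$$

For each $s$, this expression is nonnegative and convex in $(x,y)$. Apply Fact 2.3 with $r=1/p\ge1$. $\square$

### EXPONENTS GREATER THAN ONE

From now on,

$$\boxed{C\subseteq\mathbb R^N\text{ is open.}}$$

If $D_f$ is quasiconvex or separately convex, Theorem 3.3 shows that $f''$ is locally Lipschitz and has a constant kernel $L$. The derivatives of $f$ along $L$ are then constant. After subtracting a linear function, $f$ factors through the projection onto $L^\perp$, and so does $D_f$ in each variable. This reduction preserves all the properties under study. We therefore lose nothing by assuming that

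$$\boxed{H:=f''\text{ is locally Lipschitz and positive definite},\qquad W:=H^{-1}.}$$

By Rademacher's theorem, $H$ is differentiable almost everywhere. We write $\delta$ and $\delta^2$ for the first and second derivatives in a given direction. For $C^2$ functions and $p=\infty$, the implication (ii)⇒(i) below is a known criterion; see Crouzeix [6].

**Theorem 5.2.** Let $1<p\le\infty$. The following are equivalent, where (ii) and (iii) are required for all $x\ne y$ in $C$ such that $H$ is differentiable at $y$.

(i) $D_f$ is $p$-convex.

(ii) In every direction at $(x,y)$, we have $\delta^2D_f+(p-1)(\delta D_f)^2/D_f\ge0$. For $p=\infty$, this means that $\delta D_f=0$ implies $\delta^2D_f\ge0$.

(iii) With $g:=\nabla f(x)-\nabla f(y)$ and $m:=W(x)g-(x-y)$,

$$W(x)-W(y)-W'(y)(x-y)\preceq\frac{mm^T}{\langle g,W(x)g\rangle+D_f(x,y)/(p-1)}.\tag{6}$$

For $p=\infty$, the last term of the denominator is 0.

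*Proof.* "(ii)⇔(iii)": The gradient $\nabla D_f=(g,H(y)(y-x))$ is locally Lipschitz, and $g\ne0$ off the diagonal. At the points in question it is differentiable and, as in [1, Theorem 6.1],

$$\nabla^2D_f=\begin{pmatrix}H(x)&-H(y)\\-H(y)&H(y)-H'(y)(x-y)\end{pmatrix}.$$

Every direction has the form $(c+W(x)k,\,W(y)k)$ with $c,k\in\mathbb R^N$. Let $\Delta$ be the left side of (6). Using $W'=-WH'W$, we find

$$\delta D_f=\langle g,c\rangle+\langle m,k\rangle,\qquad\delta^2D_f=\langle c,H(x)c\rangle-\langle k,\Delta k\rangle.$$

The minimum of $\langle c,H(x)c\rangle$ subject to $\langle g,c\rangle=s$ is $s^2/\langle g,W(x)g\rangle$. Now minimize the expression in (ii) over $s$, or put $s=-\langle m,k\rangle$ if $p=\infty$. The result is

$$\frac{\langle m,k\rangle^2}{\langle g,W(x)g\rangle+D_f/(p-1)}-\langle k,\Delta k\rangle.$$

Its nonnegativity for all $k$ is (6).

"(i)⇒(ii)": For $p<\infty$, differentiate $D_f^p$ twice. For $p=\infty$, a failure of (ii) would give a strict local maximum along a line.

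"(ii)⇒(i)": First let $p<\infty$. Off the diagonal, $D_f^p$ has a locally Lipschitz gradient, and its Hessian is positive semidefinite almost everywhere. So it is locally convex there. It is $C^1$ everywhere, and a line either lies in the diagonal or meets it at most once. Hence it is convex.

Now let $p=\infty$. Suppose that along some segment in $C\times C$, the function $\varphi(t):=D_f(w+tv)$, $0\le t\le1$, has a maximum greater than both endpoint values. Let $t_*$ be its largest maximizer. The point $w+t_*v$ is off the diagonal. Near it, $\nabla D_f$ is bounded away from zero and $\nabla^2D_f$ is bounded. Split $v$ into components parallel and orthogonal to $\nabla D_f$. By (ii), there is a constant $K$ such that

$$\partial_v^2D_f\ge-K|\partial_vD_f|\quad\text{almost everywhere near }w+t_*v.$$

Integrate along almost every short segment parallel to $v$, and pass to the limit using the continuity of $\nabla D_f$. This gives $\varphi''\ge-K|\varphi'|$ almost everywhere near $t_*$. The Lipschitz function $\chi:=\max\{-\varphi',0\}$ thus satisfies $\chi'\le K\chi$ almost everywhere there, and $\chi(t_*)=0$. By Gronwall's inequality, $\varphi$ is nondecreasing immediately to the right of $t_*$. This contradicts the choice of $t_*$. $\square$

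As $p\downarrow1$, the rank-one term in (6) disappears and leaves the inequality of [1, Corollary 6.2(ii)].

**Example 5.3.** (separable functions) Let $f(x_1,x_2)=f_1(x_1)+f_2(x_2)$ on an open rectangle, with $f_1'',f_2''>0$. *If $D_f$ is quasiconvex, then it is jointly convex.* Indeed, $(\mathrm V_\infty)$ makes $\sqrt{1/f_i''+s}$ concave for every $s>0$, and

$$2\sqrt s\,\Big(\sqrt{1/f_i''+s}-\sqrt s\Big)\to1/f_i''\qquad(s\to+\infty).$$

Debreu and Koopmans [7] found related rigidity for general separable sums.

**Example 5.4.** (normal distributions) Let $f(\mu,s)=-\ln\sigma$ on the set where $\sigma:=s-\mu^2>0$. For $x=(\mu_1,s_1)$, $y=(\mu_0,s_0)$, and $r:=\sigma_1/\sigma_0$,

$$D_f(x,y)=r-1-\ln r+(\mu_1-\mu_0)^2/\sigma_0.$$

This is twice the Kullback–Leibler divergence between the normal laws with these first two moments. Restricting to $\mu=0$ and using Example 4.3, we see that it is not $p$-convex for any finite $p$. *It is nevertheless quasiconvex.*

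To see this, fix a point, at which $D_f=c$ say, and a direction with $\delta D_f=0$. There, $\sigma_0\,\delta^2D_f=\delta^2G$, where

$$G:=\sigma_0(D_f-c)=\big[\sigma_0\ln(\sigma_0/\sigma_1)+\sigma_1-(1+c)\sigma_0\big]+(\mu_1-\mu_0)^2.$$

The bracket is convex in $(\sigma_0,\sigma_1)$. With $a_i:=\delta\mu_i$, we have $\delta^2\sigma_i=-2a_i^2$. Since $1+\ln r+c\ge r$, the chain rule gives

$$\tfrac12\delta^2G\ge a_1^2/r-2a_0a_1+(1+\ln r+c)a_0^2\ge(a_1-ra_0)^2/r\ge0.$$

So condition (ii) of Theorem 5.2 holds.

### THERE IS NO LOCAL TEST

For smooth $f$, $1<p<\infty$, and nonzero $u,w\in\mathbb R^N$, put $\theta:=(p-1)/(2p-1)>0$ and $T:=(H'u)w$. Define

$$R(u,w):=f''''[u,u,w,w]-2\langle T,WT\rangle,\qquad S(u,w):=R(u,w)+\theta\,\frac{f'''[u,w,w]^2}{\langle w,Hw\rangle}.$$

Note that $R(u,w)=R(w,u)$.

**Lemma 5.5.** Let $f\in C^\infty$ and $1<p<\infty$. If $S(u,w)>0$ at $y_0$ for all unit vectors $u,w$, then $D_f$ is $p$-convex on $B\times B$ for some ball $B$ centered at $y_0$.

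*Proof.* For a positive function $G$, let $\Lambda G$ be the quadratic form $\delta^2G+(p-1)(\delta G)^2/G$. Differentiate $Q(y,w)=\langle w,H(y)w\rangle$ in the direction $(u,\xi)$. With $\zeta:=\xi+WT$, $\tau:=f'''[u,w,w]$, and $c:=2\langle Hw,\zeta\rangle$, we obtain

$$\delta Q=c-\tau,\qquad\delta^2Q=R(u,w)+2\langle\zeta,H\zeta\rangle\ge R(u,w)+\frac{c^2}{2Q}.$$

Since $c^2/2+(p-1)(c-\tau)^2\ge\theta\tau^2$, it follows that $\Lambda Q\ge S(u,w)$ if $u\ne0$. If $u=0$, then $\Lambda Q\ge2\langle\xi,H\xi\rangle$. So $\Lambda Q$ is positive definite at $(y_0,w)$ for every unit vector $w$.

The function $G_r(y,w):=2\int_0^1(1-s)Q(y+srw,w)\,ds$ is smooth in $(r,y,w)$, and $G_0=Q$. By compactness, $\Lambda G_r$ is positive definite for all unit $w$, all small $r$, and all $y$ near $y_0$. For $r>0$ we have $G_r(y,w)=2r^{-2}D_f(y+rw,y)$, and $(y,w)\mapsto(y+rw,y)$ is a linear isomorphism. Thus condition (ii) of Theorem 5.2 holds on a small ball. $\square$

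**Theorem 5.6.** Let $N\ge2$ and $1<p\le\infty$. There are an open convex set $C\subseteq\mathbb R^N$ and a function $f\in C^\infty(C)$ with positive definite Hessian such that:

(i) each point of $C$ is the center of a ball $B\subseteq C$ with $D_f$ $p$-convex on $B\times B$;

(ii) $(\mathrm V_p)$ holds on $C$;

(iii) $D_f$ is not quasiconvex on $C\times C$.

*Proof.* Concavity is a local property, so (i) implies (ii) by Theorem 3.5. By Fact 2.1, we may assume $p<\infty$. We first prescribe the inverse Hessian along a segment and then build $f$. Let $e$ be the first unit vector.

*Step 1: a curve of matrices.* For $-\frac12\le t\le\frac14$, put

$$W_0(t):=\begin{pmatrix}1+t&1+2t\\1+2t&2-t^2\end{pmatrix}\oplus(2-t^2)\,\mathrm{Id}_{N-2}.$$

The determinant $d(t)=1-2t-5t^2-t^3$ of the first block is concave on this interval and positive at both ends. Hence $W_0(t)$ is positive definite. With $H_0:=W_0^{-1}$,

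$$\omega(t):=\langle W_0'(t)e,H_0(t)e\rangle=-t(4+t)/d(t).$$

This is positive for $t<0$ and negative for $t>0$. Fix $b\in(0,\frac14)$ so small that $\int_{-1/2}^b(b-t)\omega\,dt>0$. Since $\int_0^b(b-t)\omega\,dt<0$, there is $a\in(-\frac12,0)$ with

$$\int_a^b(b-t)\,\omega(t)\,dt=0.\tag{7}$$

Choose $\eta>0$ so small that $\kappa:=\int_a^b(b-t)(t^2-\eta)\,dt>0$, and a polynomial $\psi$ with $\psi''=t^2-\eta$. For small $\varepsilon>0$, let

$$W_\varepsilon:=W_0+\varepsilon\psi\,ee^T,\qquad H_\varepsilon:=W_\varepsilon^{-1}.$$

*Step 2: two strict inequalities.* We claim that, for all sufficiently small $\varepsilon>0$, all $t\in[a,b]$, and all unit vectors $k$,

$$-\langle k,W_\varepsilon''k\rangle+\theta\frac{\langle k,W_\varepsilon'k\rangle^2}{\langle k,W_\varepsilon k\rangle}>0,\qquad-\langle k,W_\varepsilon''k\rangle+\theta\frac{\langle W_\varepsilon'k,H_\varepsilon e\rangle^2}{\langle e,H_\varepsilon e\rangle}>0.\tag{8}$$

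The common first term is $2\sum_{j\ge2}k_j^2+\varepsilon(\eta-t^2)k_1^2$, which is positive if $t^2<\eta$. On the compact set of pairs $(t,k)$ with $t^2\ge\eta$, it suffices to check (8) at $\varepsilon=0$. The first term is then positive unless $k=\pm e$. In that case it vanishes, and the two numerators are $1$ and $\omega(t)^2>0$. This proves the claim.

*Step 3: a violation of (6).* Put $g_\varepsilon:=\int_a^bH_\varepsilon e\,dt$ and $m_\varepsilon:=W_\varepsilon(b)g_\varepsilon-(b-a)e$. Then

$$\langle e,m_\varepsilon\rangle=\int_a^b\big\langle(W_\varepsilon(b)-W_\varepsilon(t))e,\,H_\varepsilon(t)e\big\rangle\,dt.$$

Since $W_0(t)e$ is affine in $t$, this vanishes at $\varepsilon=0$ by (7). It is therefore $O(\varepsilon)$. Also $g_0\ne0$, because $\langle e,g_0\rangle>0$. Thus, for small $\varepsilon>0$,

$$\big\langle e,\big(W_\varepsilon(b)-W_\varepsilon(a)-(b-a)W_\varepsilon'(a)\big)e\big\rangle=\varepsilon\kappa>\frac{\langle e,m_\varepsilon\rangle^2}{\langle g_\varepsilon,W_\varepsilon(b)g_\varepsilon\rangle}.\tag{9}$$

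Fix an $\varepsilon$ for which (8) and (9) hold, and drop the subscript.

*Step 4: the function.* Write points as $(t,s)\in\mathbb R\times\mathbb R^{N-1}$. On a neighborhood of $[a,b]$, choose smooth $\alpha,\beta,\Gamma$ such that

$$H(t)=\begin{pmatrix}\alpha''(t)&\beta'(t)^T\\\beta'(t)&\Gamma(t)\end{pmatrix}.$$

For $M>0$, define

$$f(t,s):=\alpha(t)+\langle\beta(t),s\rangle+\tfrac12\langle s,\Gamma(t)s\rangle+M|s|^4.$$

Then $f''(t,0)=H(t)$. On the segment $J:=[a,b]\times\{0\}$, the constant $M$ does not affect derivatives of order at most three. Writing $\bar u,\bar w$ for the last $N-1$ coordinates of $u,w$, we have on $J$

$$S(u,w)=S_0(u,w)+M\big(8|\bar u|^2|\bar w|^2+16\langle\bar u,\bar w\rangle^2\big),$$

with $S_0$ independent of $M$. For unit vectors, the coefficient of $M$ vanishes only if $u=\pm e$ or $w=\pm e$.

Use the identities $W'=-WH'W$ and $W''=2WH'WH'W-WH''W$, and the symmetry of $R$. They show that $S(e,Wk)$ and $S(Wk,e)$ are exactly the two expressions in (8). So $S_0>0$ wherever the coefficient of $M$ vanishes. By compactness, for large $M$ we have $S>0$ on $J$ for all unit $u,w$.

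Let $C$ be an open convex neighborhood of $J$ on which $f''$ is positive definite and $S>0$. Lemma 5.5 gives (i). By (9), inequality (6) with $p=\infty$ fails at $x=(b,0)$ and $y=(a,0)$. This gives (iii). $\square$

## 6. SEPARATE VERSUS JOINT CONVEXITY

Separate convexity does not imply joint convexity [1, Example 3.4]. A quantitative form of the criterion determines the exact loss.

**Theorem 6.1.** Let $f$ be convex on an open convex set $C\subseteq\mathbb R^N$. If $D_f$ is separately convex, then

$$D_f\Big(\sum_i\lambda_ix_i,\sum_i\lambda_iy_i\Big)\le K\sum_i\lambda_iD_f(x_i,y_i)\tag{10}$$

for all finite convex combinations, with $K=N+1$. For each $N$, no smaller constant works for all such $C$ and $f$.

*Proof.* As in Section 5, we may take $H$ positive definite; the reduction can only lower $N$. Write $\bar y:=\sum\lambda_iy_i$. By (1) and (5), inequality (10) is equivalent to the same inequality for $Q$. The minimum of $\sum\lambda_iQ(y_i,h_i)$ subject to $\sum\lambda_ih_i=h$ is $\langle h,(\sum\lambda_iW(y_i))^{-1}h\rangle$. Hence, for any $K>0$, (10) is equivalent to

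$$\sum_i\lambda_iW(y_i)\preceq K\,W(\bar y)\quad\text{for all finite convex combinations}.\tag{11}$$

*The bound.* The last assertion of Lemma 3.2 gives $tW(y)\preceq W(A_{z,t}y)$. So each term on the left of (11) is at most $W(\bar y)$. Fix $k$ and the points $y_i$. Maximize $\sum\mu_iV_k(y_i)$ over the polytope of probability vectors $\mu$ with $\sum\mu_iy_i=\bar y$. The maximum is attained at a vertex, which has at most $N+1$ nonzero entries. It is thus at most $(N+1)V_k(\bar y)$, and (11) follows.

*Optimality.* Let $C$ be the interior of a simplex $\Sigma\subset\mathbb R^N$ with barycentric coordinates $\ell=(\ell_0,\dots,\ell_N)$. For $\varepsilon>0$ and an even integer $q\geq2$, the function $v:=\varepsilon+\|\ell\|_q$ is smooth and positive on $\mathbb R^N$. By Euler's identity,

$$v(y)+v'(y)(x-y)=\varepsilon+\big\langle(\nabla\|\cdot\|_q)(\ell(y)),\ell(x)\big\rangle\ge\varepsilon\qquad(x,y\in\Sigma).$$

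Choose a smooth $\varphi$ with $\partial_1^2\varphi=1/v$, and put $f(y):=\varphi(y)+\frac M2\sum_{j\ge2}y_j^2$. The Hessian of $D_f(x,\cdot)$ at $y$ is $H(y)-H'(y)(x-y)$. Its $(1,1)$ entry is at least $\varepsilon/v(y)^2$, and $M$ enters only through a summand $M\,\mathrm{Id}$ in the complementary block. For large $M$ it is therefore positive definite on $\Sigma\times\Sigma$. Then $f$ is convex on $C$ (take $x=y$), and $D_f$ is separately convex.

If (10) holds, then by continuity (11) applies to the vertices of $\Sigma$ with equal weights. As $M\to+\infty$, the $(1,1)$ entry of $W$ tends to $v$. Consequently

$$1+\varepsilon\le K\big(\varepsilon+(N+1)^{1/q-1}\big).$$

Letting $\varepsilon\downarrow0$ and $q\to+\infty$ gives $K\ge N+1$. $\square$

We do not know how large the failure in Theorem 5.6 can be. Under $(\mathrm V_\infty)$, quasiconvexity of $Q$ and formula (1) bound $D_f$ on a segment by the sum of its two endpoint values. This suggests a question.

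**Open Problem 6.2.** *Does $(\mathrm V_\infty)$ imply $D_f(\sum\lambda_ix_i,\sum\lambda_iy_i)\le K\max_iD_f(x_i,y_i)$ for all finite convex combinations, with an absolute constant $K$?*
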